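\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ba}{\mathbb{B}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}

\title{A direct proof of the regimes of stochastic gradient descent\\ in the high-dimensional perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sclocchi and Wyart predicted that a perceptron trained by stochastic gradient descent (SGD) on the hinge loss falls into one of three regimes: \textit{(i)} noise-dominated SGD, \textit{(ii)} first-step-dominated SGD and \textit{(iii)} gradient descent. They solve a diffusion approximation with unlimited data and estimate heuristically when it fails. We prove their phase diagram for the discrete algorithm on a finite training set, starting from the inequality behind the perceptron convergence theorem. Take $P$ points in dimension $d$, with density proportional to $|x_1|^\chi e^{-\|x\|^2/2}$, $\chi>-1$, labelled by the sign of $x_1$. For learning rate $\eta$, batch size $B$, temperature $T=\eta/B$ and margin $\kappa$, the final weight norm is, with high probability and up to constant factors,
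\[
d^{-1/2}\max\{TB^*,\ \eta,\ \kappa B^*\},\qquad B^*=d\,(P/d)^{1/(1+\chi)}.
\]
The three terms are the three regimes. The same inequality gives the predicted power laws in time, after an initial transient. We assume $Cd\le P\le e^{c\sqrt d}$, and also $B\le P/2$ in the case where $\chi<0$ and $T\ge\kappa$.
\end{abstract}

\noindent\textbf{Significance.} The batch size beyond which the temperature no longer describes SGD is observed to grow with the number of training data. The perceptron is a model in which this growth has been explained by physical arguments. We show that, in high dimension, the explanation becomes a theorem once one counts updates, and that no equation of motion has to be solved.

\bigskip

Stochastic gradient descent (SGD) with small batches depends on its learning rate $\eta$ and batch size $B$ mainly through the temperature $T=\eta/B$. Sclocchi and Wyart \cite{SW} asked \textit{(i)} how small $T$ must be for the noise to stop mattering, \textit{(ii)} how large $B$ can be before $T$ stops being the relevant parameter, and \textit{(iii)} why the trained weights grow as a power of the training set size $P$, as observed in \cite{SGW}. They answered these questions for a teacher-student perceptron with hinge margin $\kappa$, in terms of an exponent $\gamma=1/(1+\chi)$ set by the density of data near the decision boundary.

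Their derivation has five stages. SGD is replaced by a stochastic differential equation with population coefficients. Its drift and covariance are computed and expanded at small angles. Its fluctuations are controlled by a time-dependent Ornstein--Uhlenbeck process. A heuristic central limit argument then locates the time $\hat t$ at which the finite training set is felt. Finally, simulations carry the scaling laws from $\hat t$ to the end of training.

We use none of these stages. Since only unfitted points are added to the weights, the squared norm grows by a bounded amount per update. Counting the updates in two ways bounds the weights during training and at its end. The matching lower bounds hold because each update also injects noise orthogonal to the teacher. For $Cd\le P\le e^{c\sqrt d}$, with $B\le P/2$ if $\chi<0$ and $T\ge\kappa$, we obtain the following picture, where $B^*=d(P/d)^\gamma$.

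\textit{Noise-dominated SGD.} If $T\ge\kappa$ and $B\le B^*$, the final weights have size $T\sqrt d\,(P/d)^\gamma$. After a transient, and up to a time of order $\hat t$, the orthogonal weights stay at size $T\sqrt d$ while the overlap with the teacher grows as $t^{1/(3+\chi)}$.

\textit{Gradient descent.} If $T<\kappa$ and $\eta\le\kappa B^*$, the final weights have size $\kappa\sqrt d\,(P/d)^\gamma$, as they do for full-batch descent with small steps.

\textit{First-step-dominated SGD.} If $B\ge B^*$ and $\eta\ge\kappa B^*$, the final weights have the size $\eta/\sqrt d$ that they reach in one step.

These are the scaling laws of \cite[Eqs.~8--11, 13, 14]{SW}, with their dependence on $d$. They are proved up to constant factors: we do not compute the prefactors that the supplement of \cite{SW} gives for the limiting equation. The lower bound on the orthogonal weights is proved up to times of order $\hat t$, where the derivation in \cite{SW} also stops. At the last step we bound them only from above. The experiments of \cite{SW} on deep networks are outside our scope.

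\subsection*{Related Works}

\textit{SGD descriptions.} The $t^{-1/3}$ learning curve of the online perceptron with Gaussian data comes from statistical physics \cite{BR,BSS}. Limiting equations for online SGD are justified in \cite{BGJ}, and mean-field descriptions with reused data are given in \cite{MKUZ,FW}. K\"uhn, Thelge and Rosenow \cite{KTR} obtain a noise floor and a one-third law for online softmax classification from such a limiting equation. We know of no earlier proof of the finite-$P$ phase diagram. The mechanism that we make rigorous is due to \cite{SGW,SW}: noise inflates the orthogonal weights, and fitting the data forces a small angle.

\textit{Perceptron bounds.} Our basic inequality is Novikoff's \cite{Nov}. Baum \cite{Baum} combined it with the scarcity of points near the boundary to bound the learning time for uniform data, and soft-margin mistake bounds \cite{FS} rest on a similar idea. Batch versions describe gradient descent with large steps \cite{Tyu,MB}. Margins of Gaussian data are computed with Gordon's inequality in \cite{MRSY}, and we bound a Gaussian width by duality as in \cite{CRPW}. The two exponential drift estimates follow Hajek's method \cite{Haj}.

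\textit{Critical batch size.} The useful batch size has been related to the norms of sums of data points \cite{TBRS} and to the gradient noise scale \cite{MKA}. Lemma~\ref{lem:sums} is an estimate of the first kind that also keeps track of the distance to the decision boundary.

\section{Noise-Dominated Regime}

\subsection{Perceptron Model}

Fix $\chi>-1$. The training points $x^1,\dots,x^P\in\R^d$ are independent, with density proportional to $|x_1|^\chi e^{-\|x\|^2/2}$ and labels $y^\mu=\operatorname{sign}(x^\mu_1)$. Write
\[
z^\mu=y^\mu x^\mu=(a^\mu,\xi^\mu).
\]
Then $a^\mu=|x_1^\mu|$, and $\xi^\mu$ is an independent standard Gaussian vector in $\R^{d-1}$. For a set $S$ of indices, $z_S$, $a_S$ and $\xi_S$ denote sums over $S$.

For weights $w=(w_1,w_\perp)$, the point $\mu$ has hinge loss $(\kappa-w\cdot z^\mu/\sqrt d)^+$. It is \emph{unfitted} if this loss is positive. Let $U$ be the set of unfitted points, $n=|U|/P$, and $\epsilon$ the test error. SGD starts from $w^0=0$. Each step draws a uniform $B$-element subset $\Ba$ of $\{1,\dots,P\}$, independently of the data and of the past, and sets
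\[
w^{t+\eta}=w^t+\frac{T}{\sqrt d}\,z_S,\qquad S=\Ba\cap U .
\]
Training ends at the first time $t^*$ when $U$ is empty.

The letters $c,C$ denote positive constants that depend only on $\chi$ and may differ between occurrences. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide such constants. Put
\[
\gamma=\frac1{1+\chi},\quad B^*=d\Big(\frac Pd\Big)^{\gamma},\quad \tau=(T+\kappa)d,\quad \hat t=\tau\Big(\frac Pd\Big)^{1+2\gamma},\quad \ell_0=1+\Big(\frac\eta\tau\Big)^{\max(1,\gamma)} .
\]

\begin{theorem}\label{thm}
Let $Cd\le P\le e^{c\sqrt d}$, $\eta,\kappa>0$ and $1\le B\le P$. If $\chi<0$ and $T\ge\kappa$, assume $B\le P/2$. With probability at least $1-e^{-c\sqrt d}$ the following statements hold.
\begin{itemize}
\item[(i)] Training ends, and at $t^*$
\begin{equation}\label{eq:final}
w_1\asymp\|w\|\asymp\frac{\max\{TB^*,\ \eta,\ \kappa B^*\}}{\sqrt d},\qquad \|w_\perp\|\lesssim\Big(\frac dP\Big)^\gamma w_1,\qquad \epsilon\lesssim\frac dP .
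\end{equation}
\item[(ii)] At every step time $t$ for which $\ell=(t/\tau)^{1/(3+\chi)}$ lies in the window $C\ell_0\le\ell\le c(P/d)^\gamma$,
\[
w_1\asymp(T+\kappa)\sqrt d\;\ell,\qquad \|w_\perp\|\lesssim(T+\kappa)\sqrt d,\qquad n\asymp\ell^{-(1+\chi)} .
\]
If $T\ge\kappa$, then also $\|w_\perp\|\asymp T\sqrt d$ and $\epsilon\asymp n$.
\item[(iii)] If $B\le c\min(P,B^*)$, the window contains a time $t\asymp\hat t$, at which $n\asymp d/P$, and $\hat t\lesssim t^*\lesssim d\,\hat t$.
\end{itemize}
\end{theorem}

For $B\le d$ the window is simply $C\tau\le t\le c\hat t$. In the setting of (iii), part (i) shows that $w_1$ grows by only a constant factor after the window. So the power law does break down at times of order $\hat t$.

\subsection{Geometry of the Training Set}

We say that an event is \emph{likely} if its probability is at least $1-e^{-c\sqrt d}$. The constants in $Cd\le P\le e^{c\sqrt d}$ are chosen last. Thus $d$ and $P/d$ are as large as we need, and an intersection of $P^C$ likely events is likely. Set
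\[
v=\frac{\sqrt d}{T}\,w,\qquad k=\frac{\kappa d}{T},\qquad D=d+k=\frac\tau T,\qquad p=1+\chi,\qquad \delta=\Big(\frac dP\Big)^\gamma .
\]
A step is now $v\mapsto v+z_S$, and $U=\{\mu: v\cdot z^\mu<k\}$. We call the addition of one point an \emph{update}. Every update increases $v_1$.

Write $[\theta]=\min(\theta,1)$. The density of $a$ gives, for $\theta>0$,
\begin{equation}\label{eq:law}
\Pr(a<\theta)\asymp\E e^{-a/\theta}\asymp[\theta]^p,\qquad \Pr(\theta/2\le a<\theta)\asymp\theta^p\quad\text{if }\theta\le1 .
\end{equation}
Since $P\delta^p=d$, about $d$ training points lie within distance $\delta$ of the boundary. With $g$ a standard Gaussian number, the test error is
\begin{equation}\label{eq:test}
\epsilon=\Pr\big(a<g\|v_\perp\|/v_1\big)\asymp\big[\|v_\perp\|/v_1\big]^p .
\end{equation}
The width of the layer of unfitted points is measured by
\[
\theta(v)=\frac{\|v_\perp\|+k}{v_1}\quad(v_1>0),\qquad \theta(0)=\infty .
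\]

We need three facts about the data. They do not involve the algorithm, and their short proofs are in the Appendix. They hold for all subsets or weights at once, so the reuse of data causes no difficulty.

\begin{lemma}[subset sums]\label{lem:sums}
Fix a set $I$ of indices and $h\ge d$. With probability at least $1-e^{-h}$, all nonempty $S\subset I$ and all $0<\theta\le\infty$ satisfy
\[
|S|+\frac{\|\xi_S\|^2}{4|S|}\le\frac{a_S}{\theta}+C\big(h+|I|\,[\theta]^p\big).
\]
\end{lemma}

\begin{lemma}[unfitted points]\label{lem:layer}
For some constant $K\ge1$ it is likely that, for all $v$ with $v_1>0$ or $v=0$:
\begin{itemize}
\item[(a)] if $\theta\ge\delta$, at most $CP\theta^p$ points have $a^\mu\le\theta$;
\item[(b)] if $K\delta\le\theta\le[\theta(v)]$, at least $cP\theta^p$ unfitted points have $a^\mu\ge\theta/4$;
\item[(c)] if $\theta(v)\ge K\delta$, then $|U|\asymp P[\theta(v)]^p$, and $\|\xi_S\|\lesssim|U|$ for every $S\subset U$.
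\end{itemize}
\end{lemma}

\begin{lemma}[margin]\label{lem:margin}
It is likely that $\|\sum_\mu m_\mu z^\mu\|\gtrsim\delta\sum_\mu m_\mu$ for all $m_1,\dots,m_P\ge0$.
\end{lemma}

The batches are handled by Hoeffding's comparison with sampling with replacement \cite[Theorem~4]{Hoe}. For any real function $f$ of the index,
\begin{equation}\label{eq:hoeffding}
\E_\Ba\exp\sum_{\mu\in\Ba}f(\mu)\le\exp\Big(\frac BP\sum_{\mu=1}^P\big(e^{f(\mu)}-1\big)\Big).
\end{equation}
Iterating this with $f$ equal to $\pm\log2$ on a set gives the usual \emph{Chernoff bound}. Choose a target set before each step, and count the hits during a run of steps that draws $N$ points in total. Outside an event of probability $e^{-qN/8}$, there are at least $qN/2$ hits if every target has at least $qP$ points. Likewise, there are at most $2qN$ hits if every target has at most $qP$ points.

\subsection{Weights at the End of Training}

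\subsubsection*{The perceptron inequality}

Since $\eta/\tau=B/D$, the definition of $\ell_0$ gives
\begin{equation}\label{eq:l0}
B[\theta]^p\le D(1+\ell_0\theta),\qquad B\le D\ell_0\lesssim B+D/\delta .
\end{equation}
For the first inequality, use $[\theta]^p\le\theta$ if $p\ge1$, and $B\theta^p\le D(\ell_0\theta)^p$ if $p<1$.

Apply Lemma~\ref{lem:sums} to a batch, with $h=D$ and $\theta=a_S/|S|$. By Eq.~\ref{eq:l0}, every $S\subset\Ba$ has $\|\xi_S\|^2\lesssim D(|S|+\ell_0a_S)$. Because $\E e^a<\infty$, also $a_S\le a_\Ba\lesssim B+D\lesssim D\ell_0$ with probability at least $1-e^{-D}$. It is therefore likely that both bounds hold for the first $J$ batches, where $J\le DP^C$ is fixed below. Unfitted points have $v\cdot z^\mu<k$, so each of these steps satisfies
\begin{equation}\label{eq:step}
\|v+z_S\|^2-\|v\|^2\le2k|S|+a_S^2+\|\xi_S\|^2\le C_1D\big(|S|+\ell_0a_S\big).
\end{equation}
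Summing over steps, with $M$ the number of updates made so far,
\begin{equation}\label{eq:novikoff}
\|v\|^2\le C_1D\,(M+\ell_0v_1).
\end{equation}
Lemma~\ref{lem:margin} gives $M\lesssim\|v\|/\delta$. Hence
\begin{equation}\label{eq:upper}
\|v\|\lesssim D/\delta+B,\qquad M\le M_0:=C(D/\delta+B)/\delta .
\end{equation}

Now take $J=\lceil4M_0P/B\rceil$. If $U$ were nonempty for $J$ steps, the Chernoff bound with $q=1/P$ would give $M\ge2M_0$. So it is likely that training ends within $J$ steps, and
\begin{equation}\label{eq:time}
t^*\le\eta J\lesssim TPM_0 .
\end{equation}

\subsubsection*{The noise floor}

Let $t_1$ be the first time at which $\theta(v)<K\delta$. By Lemma~\ref{lem:layer}(c), this inequality holds whenever $U$ is empty. Thus $t_1\le t^*$, and with Eq.~\ref{eq:test} we get the last two bounds in Eq.~\ref{eq:final}. At $t_1$ we have $v_1>(\|v_\perp\|+k)/(K\delta)$, so we need a lower bound on $\|v_\perp\|$ when $k$ is small. Put $t_0=\eta\lceil d/(16B)\rceil$.

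\begin{lemma}\label{lem:floor}
If $k\le d$ and $B\le P/2$, it is likely that $t_0\le t_1$ and that $\|v_\perp\|\gtrsim d$ at all step times in $[t_0,t_1]$.
\end{lemma}

\begin{proof}
Before $t_0$ we have $v=\sum_{\mu\in I}m_\mu z^\mu$, where $I$ is a set of fewer than $d/16$ indices, drawn independently of the data. It is likely that every such combination has $\|v_\perp\|\ge\|m\|\sqrt d/4$, by inequality (G) of the Appendix for the whole unit sphere of $\R^I$. It is also likely that $\sum_I(a^\mu)^2\lesssim d$, and then $v_1\lesssim\|m\|\sqrt d$. So $\theta(v)\ge c$ before $t_0$. It follows that $t_0\le t_1$ and that $|U|\gtrsim P$ during these steps. By the Chernoff bound, at least $c_1d$ updates are made by time $t_0$.

Fix data that satisfy Lemma~\ref{lem:layer} and the likely bounds $d/2\le\|\xi^\mu\|^2\le4d$. At each step, reveal first $|S|$, and then the elements of $S$ one at a time in random order. Stop at $t_1$, or after $J$ steps, or on finding $|S|>3|U|/4$. Since $B\le P/2$, Eq.~\ref{eq:hoeffding} with $f=\log(3/2)\mathbf 1_U$ shows that the last event has probability at most $e^{-|U|/20}\le e^{-cd}$ per step. Here $J\le P^C$, so it is likely never to occur.

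Let $u_j$ be the sum of the first $j$ revealed vectors $\xi^\mu$. The next one, $\xi$, is uniform over at least a quarter of $U$. Put $X=(-u_j\cdot\xi)^+$. Lemma~\ref{lem:layer}(c), applied to $\{\mu\in U:u_j\cdot\xi^\mu<0\}$, bounds its conditional mean:
\[
\E X\le C_2\|u_j\|,\qquad\text{while}\qquad\|u_{j+1}\|^2\ge\|u_j\|^2+d/2-2X .
\]
So the norm drifts upward until it is of order $d$. To quantify this, let $Y_j=\exp(-\|u_j\|^2/d^{3/2})$, with $Y_j=0$ if we stop before the $j$th update. Let $\sigma=\min\{1/4,\,1/(16C_2)\}$. If $\|u_j\|\le\sigma d$, then $2X/d^{3/2}\le1$, and $e^s\le1+2s$ on $[0,1]$ gives
\[
\E[Y_{j+1}\mid\text{past}]\le Y_j\,e^{-1/(2\sqrt d)}\big(1+4C_2\sigma/\sqrt d\big)\le Y_j\,e^{-1/(4\sqrt d)} .
\]
If $\|u_j\|>\sigma d$, then $\|u_{j+1}\|\ge\sigma d/2$ and $Y_{j+1}\le e^{-\sigma^2\sqrt d/4}$. Therefore
\[
\E Y_j\le e^{-j/(4\sqrt d)}+j\,e^{-\sigma^2\sqrt d/4}\le e^{-2c'\sqrt d}\qquad(c_1d\le j\le BJ)
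\]
for a constant $c'>0$. By Markov's inequality and a union bound, it is likely that $\|u_j\|^2\ge c'd^2$ for every revealed $j\ge c_1d$.
\end{proof}

Suppose for the rest of this section that $B\le P/2$ or $k>d$. The remaining case is treated in Section~\ref{sec:batch}. Then $\|v_\perp\|+k\gtrsim D$ at $t_1$ and throughout $[t_0,t_1]$, by Lemma~\ref{lem:floor} if $k\le d$ and trivially otherwise. Since $v_1$ never decreases,
\begin{equation}\label{eq:lower}
v_1^{t^*}\ge v_1^{t_1}\gtrsim D/\delta .
\end{equation}

\subsection{Asymptotic Dynamics}

We now prove (ii). Fix a step time $t$ in the window $C\ell_0\le\ell\le c/\delta$. The two constants of the window are chosen after all others in this subsection. By time $t$ the algorithm has drawn $N=t/T=D\ell^{2+p}$ points. By Eq.~\ref{eq:l0}, the number of steps $N/B$ is large, and $t_0\le t/4$. Each new exceptional event below has probability at most $e^{-cD}$. The window contains at most $DP^C$ step times, so the conclusions hold for all of them together.

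\textit{The overlap from above.} By Lemma~\ref{lem:layer}(a) and the Chernoff bound, points with $a^\mu\le1/\ell$ are drawn at most $CN\ell^{-p}=CD\ell^2$ times. Every other update adds at least $1/\ell$ to $v_1$. Thus $M\le\ell v_1+CD\ell^2$, and Eq.~\ref{eq:novikoff} gives $\|v\|^2\lesssim D\ell\|v\|+D^2\ell^2$. Hence
\begin{equation}\label{eq:above}
\|v\|\le C_3D\ell\qquad\text{on }[0,t].
\end{equation}
Since $\ell\le c/\delta$, comparison with Eq.~\ref{eq:lower} shows that $t<t_1$.

\textit{The overlap from below.} On $[t/4,t]$ we now have $\|v_\perp\|+k\gtrsim D$, and so $\theta(v)\gtrsim1/\ell$. By Lemma~\ref{lem:layer}(b), at every step there are at least $cP\ell^{-p}$ unfitted points with $a^\mu\ge c/\ell$. The Chernoff bound gives at least $cD\ell^2$ updates with such points between $t/4$ and $t/2$. Hence
\begin{equation}\label{eq:below}
v_1\ge c_3D\ell\qquad\text{on }[t/2,t].
\end{equation}

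\textit{The orthogonal weights.} A step increases $v_1^2$ by at least $2v_1a_S$. Subtract this from Eq.~\ref{eq:step}, and use Eq.~\ref{eq:below} and $C_1\ell_0\le c_3\ell$. On $[t/2,t]$, a step then increases $R=\|v_\perp\|^2/(C_1D)$ by at most
\[
\sum_{\mu\in\Ba}f(\mu),\qquad f(\mu)=\Big(1-\frac{c_3}{C_1}\,\ell a^\mu\Big)\mathbf 1_{\mu\in U}.
\]
We have $f\le1$, and by Lemma~\ref{lem:layer}(a) it is positive on at most $CP\ell^{-p}$ points. If $\|v_\perp\|\ge LD$ for a large constant $L$, then $\theta(v)\ge L/(C_3\ell)$. In that case Lemma~\ref{lem:layer}(b) gives at least $cL^pP\ell^{-p}$ points with $f\le-1$. Put $H=3C_3^2/C_1$ and take $L$ large enough that
\[
\frac1P\sum_\mu\big(e^{f(\mu)}-1\big)\le
\begin{cases}-H\ell^{-p}&\text{if }\|v_\perp\|\ge LD,\\ C\ell^{-p}&\text{otherwise.}\end{cases}
\]
Let $Y=e^R$ on $[t/2,t]$, set to zero as soon as one of Eqs.~\ref{eq:step}, \ref{eq:above}, \ref{eq:below} fails. By Eq.~\ref{eq:l0}, $B\ell^{-p}\le2D$. So, for fixed data satisfying Lemma~\ref{lem:layer}, Eq.~\ref{eq:hoeffding} gives
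\[
\E Y^{s+\eta}\le e^{-HB\ell^{-p}}\,\E Y^s+e^{CD}.
\]
Initially $Y\le e^{HD\ell^2/3}$ by Eq.~\ref{eq:above}. There are at least $N/(3B)$ steps, and together they cancel this factor. Thus $\E Y^t\le1+Ne^{CD}\le e^{C'D}$, and Markov's inequality gives $\|v_\perp^t\|\lesssim D$.

We conclude that $v_1\asymp D\ell$ and $\theta(v)\asymp1/\ell$ at time $t$. Lemma~\ref{lem:layer}(c) gives $n\asymp\ell^{-p}$. If $T\ge\kappa$, then $k\le d$, so $\|v_\perp\|\asymp d$ by Lemma~\ref{lem:floor} and $\epsilon\asymp\ell^{-p}$ by Eq.~\ref{eq:test}. Since $TD/\sqrt d=(T+\kappa)\sqrt d$, this is (ii).

If $B\le c\min(P,B^*)$, then $\ell_0\delta$ is small, so the window contains a step time with $\ell\asymp1/\delta$. There $t\asymp\hat t$ and $n\asymp d/P>0$. Also Eq.~\ref{eq:time} becomes $t^*\lesssim TDP/\delta^2=d\,\hat t$. This proves (iii).

\subsection{Condition on the Temperature}

In Eqs.~\ref{eq:upper} and \ref{eq:lower}, the noise and the margin enter through the single sum $D=d+k$. Its two terms come from the squared length of an update and from the fitting threshold. They are equal at
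\[
T_c=\kappa .
\]
For $T<T_c$ and $\eta\le\kappa B^*$, the laws for $w_1^t$, $n^t$ and $\|w^{t^*}\|$ no longer contain $\eta$ or $B$. Up to constants they are the laws of gradient descent, which is the case $B=P$ of Theorem~\ref{thm} with $\eta$ small.

\section{Critical Batch Size $B^*$}\label{sec:batch}

It remains to match the term $B$ in Eq.~\ref{eq:upper}. This is needed only for $B\ge d$, since otherwise $B\le D/\delta$. Every point is unfitted at $v=0$, so the first step sets $v_1=a_\Ba$. This is a sum of $B$ independent copies of $a>0$, and it is at least $cB$ with probability at least $1-e^{-cB}$. With Eqs.~\ref{eq:upper} and \ref{eq:lower},
\[
v_1^{t^*}\asymp\|v^{t^*}\|\asymp D/\delta+B .
\]
In the case set aside above, $B>P/2$ and $k\le d$, we have $\chi\ge0$ by assumption. Then $D/\delta\le2P\le4B$, so the first step alone gives the lower bound. Moreover $\ell_0\ge1/(4\delta)$, so the window in (ii) is empty, and (iii) does not apply.

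Multiplying by $T/\sqrt d$ and using $TD/\delta=(T+\kappa)B^*$ gives Eq.~\ref{eq:final}. This completes the proof of Theorem~\ref{thm}.\qed

\medskip
The phase diagram records which of $TB^*$, $\eta$ and $\kappa B^*$ is largest. Its three boundaries are
\[
T=\kappa,\qquad B=B^*=d^{1-\gamma}P^\gamma,\qquad \eta=\kappa B^*,
\]
as predicted in \cite{SW}. For $\chi<0$ we have $B^*>P$, and the first-step regime does not occur.

\subsection{Performance After a Large Step}

The one-step predictions of \cite{SW} can also be checked directly. For $B\ge d$, the first step gives $v_1\asymp B$ and $\|v_\perp\|\asymp\sqrt{Bd}$ with probability at least $1-e^{-cd}$. By Eq.~\ref{eq:test}, the test error is then $\epsilon\asymp(d/B)^{(1+\chi)/2}$.

Let $v'$ be the sum over the first batch with the point $\mu$ left out. It is independent of $z^\mu$, it obeys the same estimates, and $v\cdot z^\mu\ge v'\cdot z^\mu$. By Eq.~\ref{eq:law}, $\Pr(v'\cdot z^\mu<k\mid v')\lesssim\theta(v')^p$. Summing over $\mu$,
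\[
\Pr(t^*>\eta)\lesssim P\Big(\sqrt{d/B}+\kappa d/\eta\Big)^{1+\chi}+Pe^{-cd}.
\]
So one step suffices with high probability when $B\gg dP^{2\gamma}$ and $\eta\gg\kappa dP^\gamma$.

\section{Conclusion}

In the high-dimensional perceptron, the three regimes of SGD can be traced to the three terms of Eq.~\ref{eq:step}. The squared weight norm grows through the margin, $2k|S|$, through the part of a batch along the teacher, $a_S^2$, and through its orthogonal part, $\|\xi_S\|^2$. The training set size enters through the distance $\delta$ within which $d$ points lie from the boundary.

Two questions about the last stage of training remain. Simulations in \cite{SW} indicate that the noise floor persists until $t^*$, whereas Lemma~\ref{lem:floor} needs at least of order $d$ unfitted points. Also, Theorem~\ref{thm}(iii) determines $t^*$ only up to a factor $d$. Both call for an understanding of the dynamics when few points are left to fit.

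\appendix
\section*{Appendix}

\section{Two classical inequalities}

\noindent\textbf{(VC)} \cite[Theorem~12.5 and Chapter~13]{DGL}. Take $m\ge d$ independent points from one distribution on $\R^{d-1}$. Outside an event of probability $8(em/d)^de^{-ms^2/32}$, the fraction of them in every half-space is within $s$ of its probability.

\smallskip
\noindent\textbf{(G)} \cite{Gor}; see also \cite[Section~3]{CRPW}. Let $G$ have $d-1\ge3$ rows and independent standard Gaussian entries. Let $\mathcal K$ be a compact set of unit vectors with $\E\max_{m\in\mathcal K}g\cdot m\le\sqrt d/4$, where $g$ is a standard Gaussian vector. Then $\min_{m\in\mathcal K}\|Gm\|\ge\sqrt d/4$ with probability at least $1-e^{-d/32}$.

\section{Estimates on the training set}

\begin{proof}[Proof of Lemma~\ref{lem:sums}]
The vector $\xi_S/\sqrt{|S|}$ is standard Gaussian and independent of the $a^\mu$. By Eq.~\ref{eq:law},
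\[
\E\sum_{\emptyset\ne S\subset I}\exp\Big(|S|+\frac{\|\xi_S\|^2}{4|S|}-\frac{a_S}\theta\Big)
\le2^{d/2}\big(1+e\,\E e^{-a/\theta}\big)^{|I|}\le e^{h+C|I|[\theta]^p}.
\]
Markov's inequality gives the claim for one $\theta$, with failure probability $e^{-2h}$. Take a union bound over $\theta=\infty$ and the $O(\log P)$ powers of two in $[\delta/2,1]$. Any other $\theta$ can be rounded up to this list. Rounding decreases $a_S/\theta$. It either at most doubles $[\theta]$, or gives a value at most $\delta$, where $|I|\delta^p\le d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
Use Lemma~\ref{lem:sums} for the whole training set, with $h=d$ and $2\theta$ in place of $\theta$. Its left side is at least $Q=\max(|S|,\|\xi_S\|)$. Therefore
\begin{equation}\label{eq:Q}
a_S\le\theta Q\quad\Longrightarrow\quad Q\lesssim d+P[\theta]^p .
\end{equation}
Taking $S=\{\mu:a^\mu\le\theta\}$ proves (a).

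For (b), consider the powers of two $\theta'\in[K\delta/2,1]$. By Eq.~\ref{eq:law} and the binomial Chernoff bound, it is likely that each shell $\theta'/2\le a^\mu<\theta'$ holds at least $cP(\theta')^p\ge c(K/2)^pd$ points. Their vectors $\xi^\mu$ are independent Gaussians. For a unit vector $u$, the half-space $u\cdot\xi\le-1$ has probability more than $0.15$. If $K$ is large, (VC) with $s=0.05$ makes it likely that every such half-space contains at least a tenth of every shell. Round $\theta$ down to $\theta'$, and choose $u$ with $v_\perp=\|v_\perp\|u$. The points so found have $a^\mu\ge\theta/4$, and they are unfitted because
\[
v\cdot z^\mu<v_1\theta(v)-\|v_\perp\|=k .
\]
For $v=0$ they are unfitted trivially.

For (c), sum $v\cdot z^\mu<k$ over $S\subset U$. This gives $v_1a_S\le k|S|+\|v_\perp\|\|\xi_S\|$, so $a_S\le\theta(v)Q$. By Eq.~\ref{eq:Q}, both $|S|$ and $\|\xi_S\|$ are at most $CP[\theta(v)]^p$. By (b), $|U|\gtrsim P[\theta(v)]^p$.
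\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
Let $\theta=\sigma\delta$ and $W=\sum_\mu e^{-a^\mu/\theta}$. The terms are independent and lie in $[0,1]$, so $\E e^W\le e^{2\E W}\le e^{C\sigma^pd}$. For a small constant $\sigma$ it is thus likely that $e\sqrt W\le\sqrt d/4$. Condition on such $a^\mu$.

By homogeneity take $\|m\|=1$. If $\sum m_\mu a^\mu>\theta\sum m_\mu$, the first coordinate proves the claim. Let $\mathcal K$ be the set of the other nonnegative unit vectors, which we may assume nonempty. For $m\in\mathcal K$ and any $g\in\R^P$, the Cauchy--Schwarz inequality and $(s^+)^2\le e^s$ give
\[
g\cdot m\le\sum_\mu m_\mu\Big(g_\mu+1-\frac{a^\mu}\theta\Big)\le\Big(\sum_\mu e^{g_\mu+1-a^\mu/\theta}\Big)^{1/2}.
\]
For $g=(1,\dots,1)$ this says $\sum m_\mu\le e\sqrt W\le\sqrt d/4$. For Gaussian $g$, Jensen's inequality gives $\E\max_{\mathcal K}g\cdot m\le e\sqrt W\le\sqrt d/4$. By (G), it is likely that $\|\sum m_\mu\xi^\mu\|\ge\sqrt d/4\ge\sum m_\mu$ on all of $\mathcal K$.
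\end{proof}

\end{document}
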